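\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\cT{\mathcal T}
\def\cE{\mathcal E}
\def\cJ{\mathcal J}
\def\ee{\mathbf e}
\def\Id{\mathrm{Id}}

\begin{document}
\title{Rates of Approximation by ReLU Shallow Neural Networks with Sharp Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known rates for uniform approximation of H\"older functions by ReLU networks with one hidden layer carry constants that are exponential in the dimension $d$ or are left unspecified. They therefore do not determine how wide a network has to be when $d$ is large. We find the order of the error in the width and the dimension simultaneously. For every real $r>0$, every $d>r/2$ and every number $m$ of hidden neurons, the worst-case uniform error on the unit ball of $W^r_\infty([-1,1]^d)$ is
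$$\min\big\{1,\ d^{\max\{1,r/2\}}\,m^{-r/d}\big\}$$
up to factors depending on $r$ alone. Neither bound contains a logarithm, and the lower bound allows arbitrary weights. For a fixed small accuracy, the necessary and sufficient width is thus $d^{d/\min\{r,2\}}e^{O(d)}$.
\end{abstract}

\noindent{\it Keywords}: shallow neural networks, ReLU, uniform approximation, H\"older space, dependence on the dimension

\noindent{\it Mathematics Subject Classification (2020)}: 68T07, 41A25, 41A63

\section{Introduction}

How many neurons are needed to approximate a function of given smoothness is one of the oldest questions about neural networks. For an activation function $\sigma:\RR\to\RR$, the shallow networks of width $m$ on $\RR^d$ form the set
\begin{equation}
H_m=\Big\{\sum_{i=1}^m\beta_i\sigma(\alpha_i\cdot x-b_i):\ \alpha_i\in\RR^d,\ \beta_i,b_i\in\RR\Big\}.
\end{equation}
The classical theory is surveyed in \cite{Pinkus}. For sigmoidal activations, Barron \cite{Barron} obtained the rate $m^{-1/2}$ under a condition on the Fourier transform. For smooth non-polynomial activations, Mhaskar \cite{Mhaskar} obtained the rate $m^{-r/d}$ for functions with $r$ derivatives. We work on the cube $D=[-1,1]^d$. Since $d$ will vary, the choice of norm matters.

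\begin{definition}
Write $r>0$ as $r=k+\gamma$ with $k\in\ZZ_+$ and $0<\gamma\le1$. The H\"older space $W^r_\infty(D)$ consists of the functions $F\in C^k(D)$ with finite norm
$$\|F\|_{W^r_\infty(D)}=\max\Big\{\max_{|\mu|\le k}\|\partial^\mu F\|_{L_\infty(D)},\ \max_{|\mu|=k}\ \sup_{x,y}\frac{|\partial^\mu F(x)-\partial^\mu F(y)|}{\|x-y\|_\infty^\gamma}\Big\},$$
where the supremum is over $x,y\in D$ that differ in exactly one coordinate.
\end{definition}

For integer $r$ this norm equals $\max_{|\mu|\le r}\|\partial^\mu F\|_{L_\infty(D)}$, the norm used in \cite{MaoZhou}. From now on $\sigma(t)=\max\{0,t\}$ is the rectified linear unit (ReLU), and we study
\begin{equation}
\cE(m,d,r)=\sup_{\|F\|_{W^r_\infty(D)}\le1}\ \inf_{f\in H_m}\|F-f\|_{L_\infty(D)}.
\end{equation}

Deep ReLU networks reach the rate $m^{-r/d}$ up to logarithms \cite{Yarotsky}. For one hidden layer, Petrushev \cite{Petrushev} treated the $L_2$ norm and Bach \cite{Bach} treated Lipschitz functions. Building on Klusowski and Barron \cite{KB}, Mao and Zhou \cite{MaoZhou} proved for integer $r<d/2+2$ that
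\begin{equation}\label{MZ}
\cE(m,d,r)\le C(d,r)(\log m)^{\frac12+d}m^{-\frac rd\frac{d+2}{d+4}}.
\end{equation}
For larger $r$ they obtained $m^{-1/2-1/d}$ up to logarithms. Yang and Zhou \cite{YangZhou} improved the rate to $m^{-r/d}$ for $r<(d+3)/2$, using the discrepancy estimates of Matou\v sek \cite{Matousek} and Siegel \cite{Siegel}. Mao, Siegel and Xu \cite{MSX} included $r=(d+3)/2$. They record the lower bound $c(d,r)(m\log m)^{-r/d}$, and list the logarithmic gap and the range $r>(d+3)/2$ as open problems. Higher rates for spectral Barron spaces are given in \cite{SiegelXu}.

These results concern a fixed dimension. When $d$ is large, the constant is as important as the rate, because solving for $m$ raises it to the power $d/r$. The constant computed in \cite{MaoZhou} contains a factor $2^{rd}$. Even with the best exponent and no logarithm, a bound $2^{rd}m^{-r/d}$ is weaker than the trivial one until $m>2^{d^2}$. The constants in \cite{YangZhou,Siegel,MSX} depend on $d$ in an unspecified way. In the mean square norm, two-sided bounds that follow the dimension are available for Lipschitz functions \cite{Hsu,Product}. In the uniform norm, a dimension-explicit upper bound for Lipschitz maps is derived from \cite{KB} in \cite[Lemma C.5]{FHP}, but we know of no earlier bound for networks that is sharp in both $m$ and $d$.

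The aim of this paper is to determine $\cE(m,d,r)$ up to factors that depend \textbf{only on $r$}. The closest result of this type concerns a different problem. Krieg \cite{Krieg} studied uniform recovery from $n$ function values, and found errors of order $d\,n^{-1/d}$ for $r=1$ and $d^{r/2}n^{-r/d}$ for even $r$. This suggests the answer but gives neither bound for networks. Recovery is done locally on small cubes, which one hidden layer cannot imitate directly, and the parameters of a network are not confined to information from $n$ function values.

Our proof rests on an asymmetry. A factor $C^d$ in the width costs only a factor $C^r$ in the error, whereas a factor $C^d$ in the error cannot be afforded. The usual first step, extending $F$ and applying a high-order Jackson operator in each variable, loses a factor of the second kind. We replace it by a univariate operator of order $r$ whose norm on $[-1,1]$ is $1+O(1/d)$. We then approximate trigonometric polynomials by networks in such a way that all exponential losses fall on the width. The lower bound comes from a rank estimate that uses the symmetry of a network under permutations of its neurons.

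\section{Main Results}

Our main result is proved in Section \ref{proofs}.

\begin{theorem}\label{main}
For every $r>0$ there are constants $0<c_r\le1\le C_r$, depending only on $r$, such that for all $d,m\in\NN$ with $r<2d$,
\begin{equation}\label{mainineq}
c_r\min\big\{1,\ d^{\max\{1,\frac r2\}}m^{-\frac rd}\big\}\le\cE(m,d,r)\le C_r\min\big\{1,\ d^{\max\{1,\frac r2\}}m^{-\frac rd}\big\}.
\end{equation}
The lower bound also holds when $r\ge2d$.
\end{theorem}

Compared with \eqref{MZ} and with \cite{YangZhou,MSX}, the constant is now a power of $d$, and this power is exact. In addition, \eqref{mainineq} has no logarithmic gap and reaches beyond $r=(d+3)/2$. For each $r$, the condition $r<2d$ excludes only finitely many dimensions; see Section \ref{discussion}.

Let $m(\varepsilon,d,r)$ be the least width with $\cE(m,d,r)\le\varepsilon$. Solving \eqref{mainineq} for $m$ gives
\begin{equation}
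\log m(\varepsilon,d,r)=\frac{d\log d}{\min\{r,2\}}+\frac dr\log\frac1\varepsilon+O_r(d),
\end{equation}
uniformly for $0<\varepsilon<c_r$ and $d>r/2$. Smoothness reduces the first term only up to $r=2$.

As in \cite{MaoZhou}, the upper bound passes to the deep convolutional neural networks (CNNs) of \cite{Zhou}.

\begin{definition}
Let $s,J\in\NN$. Given filters $w^{(j)}$ supported in $\{0,\dots,s\}$ and biases $b^{(j)}\in\RR^{d+js}$, put $h^{(0)}(x)=x$ and
$$h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big)\in\RR^{d+js},\qquad j=1,\dots,J,$$
where $\sigma$ acts componentwise. We denote by $\mathcal C_{J,s}$ the set of all functions $c\cdot h^{(J)}$ with $c\in\RR^{d+Js}$ that arise in this way.
\end{definition}

\begin{corollary}\label{cnn}
Let $2\le s\le d$, $0<r<2d$ and $J\in\NN$. Every $F\in W^r_\infty(D)$ satisfies
$$\inf_{f\in\mathcal C_{J,s}}\|F-f\|_{L_\infty(D)}\le3^rC_r\,d^{\max\{1,\frac r2\}}J^{-\frac rd}\,\|F\|_{W^r_\infty(D)}.$$
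\end{corollary}

\section{Error Decomposition and Preliminary Analysis}

Set $p=\min\{r,2\}$, so that $r/p=\max\{1,r/2\}$. The letters $C,c$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend at most on $r$, and they are absolute in statements that do not involve $r$. Fixed powers of $d$ are absorbed into factors $C^d$ without comment.

Let $I=[-1,1]$, $\TT=\RR/4\ZZ$ and $\ee(t)=\exp(\mathrm i\pi t/2)$. Let $\cT_N^d$ be the space of real trigonometric polynomials $g(x)=\sum_{\|k\|_\infty\le N}c_k\ee(k\cdot x)$, and let $\cT_N=\cT_N^1$. We write
$$\|g\|_2=\Big(\sum_k|c_k|^2\Big)^{1/2}\le\|g\|_{L_\infty(\TT^d)}.$$
For a univariate function, $\|f\|_{(s)}$ is its norm in $W^s_\infty(I)$ and $\|f\|_{(0)}$ is its uniform norm on $I$. Periodic functions are restricted to $I$ when necessary.

We first recall some univariate tools \cite{DL}. Reflection of sufficiently high order at $\pm1$, followed by a cutoff, gives a linear extension operator $X:C(I)\to C(\TT)$ that is bounded both in the uniform norm and in the $W^r_\infty$ norm. The de la Vall\'ee Poussin operator $V_n$ is a convolution of norm at most $3$ that maps into $\cT_{2n}$ and fixes $\cT_n$. Put $S_n=V_nX$. The inequalities of Bernstein and Jackson give
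\begin{align}
\|S_nf\|_{L_\infty(\TT)}&\le C\|f\|_{(0)},&\|S_nf\|_{(2)}&\le Cn^2\|f\|_{(0)},\label{S1}\\
\|Xf-S_nf\|_{L_\infty(\TT)}&\le Cn^{-r}\|f\|_{(r)},&\|f-S_nf\|_{(p)}&\le Cn^{p-r}\|f\|_{(r)}.\label{S2}
\end{align}
For $r\le2$, the last inequality is the boundedness of $V_n$ on $W^r_\infty(\TT)$. For $r>2$, it is Jackson's inequality for the derivatives of $Xf$ of order at most two.

Our second operator has only order two, but it is almost a contraction on $I$. It is obtained by the method of images from a bell-shaped kernel, a type of kernel familiar from monotone approximation \cite{LZ}.

\begin{lemma}\label{positive}
For each $N\in\NN$ there is a linear operator $P_N:C(I)\to\cT_{3N}$ with
\begin{gather}
\|P_Nf\|_{(0)}\le(1+CN^{-2})\|f\|_{(0)},\qquad\|P_Nf\|_{L_\infty(\TT)}\le C\|f\|_{(0)},\label{P1}\\
\|f-P_Nf\|_{(0)}\le CN^{-s}\|f\|_{(s)},\qquad0<s\le2.\label{P2}
\end{gather}
\end{lemma}

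\begin{proof}
Let
$$w(y)=\sin\frac{\pi y}2\Big(\frac{\sin(\pi Ny/4)}{\sin(\pi y/4)}\Big)^6,\qquad\cJ(t)=\lambda_N\int_t^2w(y)\,dy,$$
where $\lambda_N$ is chosen so that $\int_{-2}^2\cJ=1$. The function $w$ is an odd element of $\cT_{3N}$ and is nonnegative on $[0,2]$. Hence $\cJ\in\cT_{3N}$ is even, nonnegative, and nonincreasing on $[0,2]$. We have $w(y)\le Cy\min\{N,1/y\}^6$ on $[0,2]$ and $w(y)\ge cyN^6$ on $[0,1/N]$. Therefore
\begin{equation}\label{moment}
\int_{-2}^2t^2\cJ(t)\,dt=\frac{\int_0^2y^3w(y)\,dy}{3\int_0^2yw(y)\,dy}\le CN^{-2}.
\end{equation}

Given $f\in C(I)$, let $\ell$ be the affine function that agrees with $f$ at $\pm1$. Let $u$ be the $4$-periodic function with $u=f-\ell$ on $I$ and $u(2-y)=-u(y)$. Define $\widetilde Pf=\ell+\cJ*u$ on $I$, the convolution being taken over one period. With $\ell_\pm(y)=(1\pm y)/2$ and $K(x,y)=\cJ(x-y)-\cJ(x+y-2)$, we have
$$\widetilde Pf(x)=\int_IK(x,y)f(y)\,dy+\sum_\pm f(\pm1)\Big(\ell_\pm(x)-\int_IK(x,y)\ell_\pm(y)\,dy\Big).$$

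We check that $\widetilde P$ is positive. For $x,y\in I$, the distance from $x+y-2$ to $4\ZZ$ is $2-|x+y|\ge|x-y|$, so $K(x,y)\ge0$. Next, $\int_IK(x,y)\ell_+(y)\,dy=(\cJ*v)(x)$, where $v$ is the $4$-periodic function equal to $\ell_+$ on $(-3,1]$. Since $v\le\ell_+$ on $(-3,3)$,
$$(\cJ*v)(x)\le\int_{-2}^2\cJ(t)\ell_+(x-t)\,dt=\ell_+(x),\qquad x\in I.$$
So the coefficient of $f(1)$ is nonnegative, and by symmetry so is that of $f(-1)$. As $\widetilde P$ fixes affine functions, $\widetilde Pf(x)$ is the integral of $f$ against a probability measure on $I$ with mean $x$.

For $f(y)=y^2$, the function $u$ is $C^1$ and $u'$ has Lipschitz constant $2$. By \eqref{moment}, $|\cJ*u-u|\le CN^{-2}$. The probability measure therefore has variance at most $CN^{-2}$. By Jensen's inequality, its absolute central moment of order $s\le2$ is at most $CN^{-s}$. Comparing $f$ with $f(x)$ if $s\le1$, and with its tangent at $x$ if $s>1$, gives \eqref{P2} for $\widetilde P$.

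Finally, Jackson's theorem for a smooth periodic extension of $x\mapsto x$ gives $\tau\in\cT_N$ with $|\tau|\le C$ on $\TT$ and $|\tau(x)-x|\le CN^{-2}$ on $I$. Put $P_Nf=\ell\circ\tau+\cJ*u$. Then $\|P_Nf-\widetilde Pf\|_{(0)}\le CN^{-2}\|f\|_{(0)}$, and all the assertions follow.
\end{proof}

We combine the two operators in a Boolean sum, a classical device \cite{Gordon}. What matters here is that their degrees differ by the factor $\sqrt d$.

\begin{lemma}\label{decomp}
Let $\|F\|_{W^r_\infty(D)}\le1$ and $N=2^L\ge\sqrt d$ with $L\in\ZZ_+$. There are $g_j\in\cT^d_{3\cdot2^j}$, $j=0,\dots,L$, such that
$$\Big\|F-\sum_{j=0}^Lg_j\Big\|_{L_\infty(D)}\le Cd^{r/p}N^{-r},\qquad\|g_j\|_2\le C_1^d\,2^{-jr},$$
where $C_1\ge1$ depends only on $r$.
\end{lemma}

\begin{proof}
Let $n=\lceil N/\sqrt d\,\rceil$, so that $n\le N$ and $n\le2N/\sqrt d$. Define
$$U=S_n+P_N(\Id-S_n):\ C(I)\to\cT_{3N}.$$
On $I$ we have $U=P_N+(\Id-P_N)S_n$ and $\Id-U=(\Id-P_N)(\Id-S_n)$. The first identity, with \eqref{S1}, \eqref{P1} and \eqref{P2} for $s=2$, gives
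\begin{equation}\label{U1}
\|Uf\|_{(0)}\le(1+Cn^2N^{-2})\|f\|_{(0)}\le(1+C/d)\|f\|_{(0)}.
\end{equation}
The second, with \eqref{S2} and \eqref{P2} for $s=p$, gives
\begin{equation}\label{U2}
\|f-Uf\|_{(0)}\le CN^{-p}n^{p-r}\|f\|_{(r)}\le Cd^{r/p-1}N^{-r}\|f\|_{(r)},
\end{equation}
because $(r-p)/2=r/p-1$. On the whole circle, $\|Uf\|_{L_\infty(\TT)}\le C\|f\|_{(0)}$ and
\begin{equation}\label{U3}
\|Xf-Uf\|_{L_\infty(\TT)}\le C\|Xf-S_nf\|_{L_\infty(\TT)}\le Cd^{r/2}N^{-r}\|f\|_{(r)}.
\end{equation}

Write $A^{\otimes d}$ for the operator that applies $A$ in each variable. Let $Y$ be $I$ or $\TT$. Suppose that $A,B:C(I)\to C(Y)$ have norms at most $M$ and that $\|(A-B)f\|_{L_\infty(Y)}\le\eta\|f\|_{(r)}$. Then
\begin{equation}\label{tensor}
\|A^{\otimes d}F-B^{\otimes d}F\|_{L_\infty(Y^d)}\le dM^{d-1}\eta.
\end{equation}
Indeed, $A^{\otimes d}-B^{\otimes d}=\sum_{i=1}^dA^{\otimes(i-1)}\otimes(A-B)\otimes B^{\otimes(d-i)}$. Operators in different variables commute, so in each term we may apply $A-B$ first. It acts on restrictions of $F$ to segments parallel to an axis, and these have $\|\cdot\|_{(r)}\le1$.

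Put $G_L=U^{\otimes d}F$ and $G_j=S_{2^j}^{\otimes d}F$ for $0\le j<L$. By \eqref{U1}, \eqref{U2} and \eqref{tensor},
$$\|F-G_L\|_{L_\infty(D)}\le d(1+C/d)^{d-1}Cd^{r/p-1}N^{-r}\le Cd^{r/p}N^{-r}.$$
By \eqref{S1}, \eqref{S2}, \eqref{U3} and \eqref{tensor}, $\|X^{\otimes d}F-G_j\|_{L_\infty(\TT^d)}\le C^d2^{-jr}$ for $0\le j\le L$. Also $\|G_0\|_{L_\infty(\TT^d)}\le C^d$. Take $g_0=G_0$ and $g_j=G_j-G_{j-1}$ for $j\ge1$.
\end{proof}

Each $g_j$ will be written as a sum of ridge functions. The next lemma turns such a sum into a network. Its error is controlled by the $\ell_2$ sum of the norms of the ridge functions, rather than by their $\ell_1$ sum.

\begin{lemma}\label{ridge}
Let $d,N,K,\lambda\in\NN$ with $K\ge N^{d-1}$, and let $W\in2\NN$. Suppose that $\omega_1,\dots,\omega_K\in\RR^d$ satisfy $\|\omega_\nu\|_1\le W$ and that $u_1,\dots,u_K\in\cT_N$ satisfy $\sum_\nu\|u_\nu\|_2^2\le1$. Then there is a network $f$ with at most $CWKN\lambda$ neurons such that
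$$\sup_{x\in D}\Big|\sum_{\nu=1}^Ku_\nu(\omega_\nu\cdot x)-f(x)\Big|\le C\lambda^{-2}\sqrt{d\log(2W\lambda)}.$$
\end{lemma}

We prove Lemma \ref{ridge} in the appendix by a discrepancy argument.

\section{Proof of the Main Results by Fourier Analysis and a Rank Estimate}\label{proofs}

For the upper bound, we reduce an element of $\cT^d_N$ to about $N^{d-1}$ ridge functions. Petrushev \cite{Petrushev} did this for algebraic polynomials on the ball. To control the dependence on $d$, we instead move the frequencies onto lines with equally spaced slopes, as in the pseudopolar grid \cite{ACDIS}.

\begin{lemma}\label{trig}
For every $\kappa>1/2$ there is a constant $A_\kappa\ge1$, depending only on $\kappa$, with the following property. If $d,N\in\NN$, $g\in\cT^d_N$ and $0<\eta\le1$, then some network $f$ with at most $(A_\kappa N)^d\eta^{-\kappa}$ neurons satisfies $\|g-f\|_{L_\infty(D)}\le\eta\|g\|_2$.
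\end{lemma}

\begin{proof}
We may assume $\|g\|_2=1$. The constant term of $g$ is one neuron. Divide the other frequencies $k$ into $d$ classes according to the first index at which $|k_i|$ is largest. Each class is symmetric, so it defines a real polynomial. Consider one of these polynomials. After permuting coordinates and writing $x=(x_1,x')$, $k'=(k_2,\dots,k_d)$, it has the form
$$\tilde g(x)=\sum_{1\le|l|\le N}\ee(lx_1)q_l(x'),\qquad q_l(x')=\sum_{\|k'\|_\infty\le|l|}c_{l,k'}\ee(k'\cdot x').$$
When $d=1$, the set $\ZZ^{d-1}$ is a single point and empty products equal $1$.

Let $\chi$ be the convolution of the indicator of $[-3/2,3/2]$ with the uniform probability densities on $[-j^{-3/2}/6,\,j^{-3/2}/6]$, $j\in\NN$. Then $0\le\chi\le1$, $\chi=1$ on $I$, and $\chi$ is supported in $(-2,2)$. Put $\hat\chi(\xi)=\frac14\int\chi(t)\ee(-\xi t)\,dt$. In the product formula for $\hat\chi(\xi)$, at least $\lfloor c|\xi|^{2/3}\rfloor$ factors have modulus at most $1/2$. Hence $|\hat\chi(\xi)|\le Ce^{-2\sqrt{|\xi|}}$.

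Fix $l$ and put $\theta=l/N$. On the cube $[-2/|\theta|,2/|\theta|]^{d-1}$, which contains its support, the function $q_l(x')\prod_{i\ge2}\chi(x_i)$ has the absolutely convergent Fourier series
$$\sum_{\nu\in\ZZ^{d-1}}b_{l,\nu}\ee(\theta\nu\cdot x'),\qquad b_{l,\nu}=\sum_{k'}c_{l,k'}\prod_{i=2}^d|\theta|\,\hat\chi(\theta\nu_i-k_i).$$
Since $|\theta|\le1$, Parseval's identity gives $\sum_\nu|b_{l,\nu}|^2\le\sum_{k'}|c_{l,k'}|^2$. Also $b_{-l,\nu}=\overline{b_{l,\nu}}$. Thus, for $x\in D$,
\begin{equation}\label{ridgesum}
\tilde g(x)=\sum_{\nu\in\ZZ^{d-1}}u_\nu(\omega_\nu\cdot x),\qquad\omega_\nu=(1,\nu/N),\quad u_\nu(t)=\sum_lb_{l,\nu}\ee(lt),
\end{equation}
where $u_\nu\in\cT_N$ and $\sum_\nu\|u_\nu\|_2^2\le1$.

Let $\lambda\in\NN$ and $T=2d+1+2\log\lambda$. We keep the directions indexed by
$$\Omega=\Big\{\nu\in\ZZ^{d-1}:\ \sum_{i=2}^d\sqrt{|\nu_i|/N}\le T\Big\}.$$
If $\nu\notin\Omega$ and $\|k'\|_\infty\le|l|$, then the subadditivity of the square root gives
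$$\sum_{i=2}^d\sqrt{|\theta\nu_i-k_i|}\ge\sqrt{|l|}\,(T-d)\ge(d+1)\log|l|+2\log\lambda.$$
We apply this to one half of the exponent in the bound for $\hat\chi$. For the other half we use $|\theta|\sum_{j\in\ZZ}e^{-\sqrt{|\theta j-a|}}\le C$, valid for all $a\in\RR$ and $0<|\theta|\le1$. There are at most $(3|l|)^{d-1}$ vectors $k'$, and $|c_{l,k'}|\le1$. So the discarded part of \eqref{ridgesum} is bounded by
$$\sum_l\sum_{\nu\notin\Omega}|b_{l,\nu}|\le C^d\sum_{l\ne0}(3|l|)^{d-1}|l|^{-d-1}\lambda^{-2}\le C^d\lambda^{-2}.$$

Let $0<\delta<1$, and let $C_\delta\ge1$ denote constants depending only on $\delta$. The set $\Omega$ contains $\{1,\dots,N\}^{d-1}$, and
$$|\Omega|\le e^{\delta T}\Big(\sum_{j\in\ZZ}e^{-\delta\sqrt{|j|/N}}\Big)^{d-1}\le C_\delta^d\lambda^{2\delta}N^{d-1}.$$
For $\nu\in\Omega$ we have $\|\omega_\nu\|_1\le1+T^2$. Lemma \ref{ridge} therefore applies with $K=|\Omega|$ and some $W\le3+T^2\le C_\delta d^2\lambda^\delta$. Adding up the $d$ classes and the constant term, we obtain a network with
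$$\text{at most }(C_\delta N)^d\lambda^{1+3\delta}\text{ neurons and error at most }C_\delta^d\lambda^{-2+\delta}.$$
Choose $\delta$ with $(1+3\delta)/(2-\delta)\le\kappa$, and then $\lambda=\lceil(C_\delta^d/\eta)^{1/(2-\delta)}\rceil$.
\end{proof}

For the lower bound, we test networks against polynomials, as Maiorov \cite{Maiorov} did for ridge functions. We then estimate the rank of an entrywise power of a matrix, a technique used by Alon \cite{Alon}. Counting unordered rather than ordered collections of neurons is what avoids a factor $\log m$.

\begin{lemma}\label{rank}
For every $A\ge1$ there is a constant $C(A)\ge1$, depending only on $A$, with the following property. Let $d,N,n,m\in\NN$ with $N^d\le A^dn$. Let $\psi_1,\dots,\psi_n$ be algebraic polynomials of degree at most $N$ in each variable, and put $\Lambda f=(\int_Df\psi_j\,dx)_{j=1}^n$. If for every $\epsilon\in\{-1,1\}^n$ there is $f_\epsilon\in H_m$ with $\|\Lambda f_\epsilon-\epsilon\|_\infty<1/8$, then $n\le C(A)2^dm$.
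\end{lemma}

\begin{proof}
After a small perturbation, we may assume that in every neuron $\sigma(\alpha\cdot x-b)$ of every $f_\epsilon$, all coordinates $\alpha_1,\dots,\alpha_d$ of $\alpha$ are nonzero. By homogeneity we may assume $\alpha_1=\pm1$. Repeated integration by parts in each variable gives
$$\int_D\sigma(\alpha\cdot x-b)\psi_j(x)\,dx=\sum_{\substack{v\in\{-1,1\}^d\\ \mu\in\{0,\dots,N\}^d}}(-1)^{|\mu|}v_1\cdots v_d\,\frac{\partial^\mu\psi_j(v)\,\sigma(\alpha\cdot v-b)^{|\mu|+d+1}}{(|\mu|+d+1)!\,\prod_i\alpha_i^{\mu_i+1}}.$$
Define the type of the neuron to consist of $\alpha_1$ and the set of vertices $v$ with $\alpha\cdot v>b$. There are at most $\Pi=2^{2^d+1}$ types. For a fixed type, the right side multiplied by $\prod_i\alpha_i^{N+1}$ is a polynomial in $z=(\alpha_2,\dots,\alpha_d,b)\in\RR^d$ of degree at most $\Delta=dN+d+1$. So there is, for each type $t$, a polynomial map $Q_t:\RR^d\to\RR^n$ of degree at most $\Delta$, and
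\begin{equation}\label{param}
\Lambda f_\epsilon=\sum_{i=1}^ma_iQ_{t_i}(z_i)
\end{equation}
for some $a_i\in\RR$, types $t_i$ and points $z_i\in\RR^d$ depending on $\epsilon$.

Let $Z\subset\{-1,1\}^n$ be a maximal set whose distinct elements satisfy $|\epsilon\cdot\epsilon'|\le n/4$. For a fixed $\epsilon$, Hoeffding's inequality shows that at most a fraction $2e^{-n/32}$ of all $\epsilon'$ violate this condition. Hence $|Z|\ge\frac12e^{n/32}$. Consider the matrix
$$\mathcal M=\big((\Lambda f_\epsilon\cdot\epsilon')^n\big)_{\epsilon,\epsilon'\in Z}.$$
Its diagonal entries are at least $(7n/8)^n$. In each row, the moduli of the other entries add up to at most $2^n(3n/8)^n<(7n/8)^n$. Thus $\mathcal M$ is invertible, and its rank is at least $\frac12e^{n/32}$.

To bound the rank from above, consider triples $\tau=(t,s,\mu)$, where $t$ is a type, $s\in\NN$, and $\mu\in\ZZ_+^d$ satisfies $|\mu|\le s\Delta$. Call $s=s(\tau)$ the weight of $\tau$. Since $\Delta+1\le4dN$, the number of triples of weight $s$ is at most
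$$\Pi(s\Delta+1)^d\le Rs^d,\qquad R:=\Pi(4dA)^d(n+m).$$
Let $q_\tau(\epsilon')$ be the coefficient of $z^\mu$ in $(Q_t(z)\cdot\epsilon')^s$. By \eqref{param} and the multinomial theorem, every row of $\mathcal M$, as a function of $\epsilon'$, is a linear combination of products $q_{\tau_1}\cdots q_{\tau_j}$ with $j\le m$ and total weight $n$. Such a product depends only on the multiset $\{\tau_1,\dots,\tau_j\}$. The rank is therefore at most the number $\mathcal N$ of these multisets.

For $0<x<1$ and $0<y\le1/2$, the generating function of multisets gives
$$\mathcal Nx^ny^m\le\prod_\tau\big(1-yx^{s(\tau)}\big)^{-1}\le\exp\Big(2yR\sum_{s\ge1}s^dx^s\Big)\le\exp\Big(\frac{2yR\,d!}{(1-x)^{d+1}}\Big).$$
Put $\xi=n/m$ and $Y=R\,d!\,(1+\xi)^{d+1}\ge m$. Take $x=n/(n+m)$ and $y=m/(2Y)$. Then $x^{-n}\le e^m$, and so $\mathcal N\le(2e^2Y/m)^m$. Comparing the two bounds on the rank yields
$$\frac\xi{32}\le\log\big(4e^2\,\Pi\,(4dA)^dd!\big)+(d+2)\log(1+\xi).$$
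The first term on the right is at most $2^d$ times a constant depending on $A$. The second is at most $(d+2)\sqrt\xi\le\xi/64+16(d+2)^2$. Hence $\xi\le C(A)2^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bound.} Let $d_0=\lfloor r/2\rfloor+1$, so that $d\ge d_0>r/2$. Choose $\kappa>1/2$ and $\beta>r$, depending only on $r$, with $\kappa\beta<d_0$. Let $\|F\|_{W^r_\infty(D)}\le1$ and $N=2^L\ge\sqrt d$. Apply Lemma \ref{trig} to each polynomial $g_j$ of Lemma \ref{decomp}, with $\eta_j=C_1^{-d}2^{-\beta(L-j)}$, and let $f$ be the sum of the resulting networks. Then
$$\|F-f\|_{L_\infty(D)}\le Cd^{r/p}N^{-r}+\sum_{j=0}^L2^{-jr}2^{-\beta(L-j)}\le Cd^{r/p}N^{-r}.$$
The number of neurons in $f$ is at most
$$\sum_{j=0}^L(3A_\kappa2^j)^d\eta_j^{-\kappa}\le(3A_\kappa C_1^\kappa N)^d\sum_{i\ge0}2^{-(d_0-\kappa\beta)i}\le(BN)^d,$$
where $B\ge1$ depends only on $r$.

If $m^{1/d}\ge2B\sqrt d$, let $N$ be the power of two with $m^{1/d}/(2B)<N\le m^{1/d}/B$. This gives $\cE(m,d,r)\le Cd^{r/p}m^{-r/d}$. Otherwise $d^{r/p}m^{-r/d}\ge(2B)^{-r}$. The zero network always gives $\cE(m,d,r)\le1$, so the upper bound holds in both cases.

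\emph{Lower bound.} Let $\Phi(x)=\sum_{i=1}^d|x_i|^p$. Fix a $C^\infty$ function $\Psi:\RR\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\phi=\Psi\circ\Phi$. For $p=2$ this is the bump function used in \cite{Krieg}. It vanishes outside $D$, and we claim that
\begin{equation}\label{bump}
\|\phi\|_{W^r_\infty(\RR^d)}\le C_2
\end{equation}
with $C_2$ depending only on $r$. For $r\le1$, this follows from $\big||a|^r-|b|^r\big|\le|a-b|^r$. For $1<r<2$, we have $\partial_i\phi=\Psi'(\Phi)\cdot r|x_i|^{r-1}\operatorname{sgn}x_i$. The first factor and each of its first partial derivatives are bounded by $C$ and vanish outside $D$. The second factor is bounded and H\"older continuous of order $r-1$ on $D$. For $r\ge2$, every partial derivative of $\phi$ of order at most $\lceil r\rceil$ is a sum of at most $C$ terms, each a bounded multiple of $\Psi^{(j)}(\Phi)$ times a monomial. Monomials are bounded by $1$ on $D$. This proves \eqref{bump}.

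Let $0<h\le d^{-1/p}$ and $\rho=d^{1/p}h\le1$. Choose a maximal set of points $x^{(1)},\dots,x^{(n)}$ in $[-1/2,1/2]^d$ with $\Phi(x^{(j)}-x^{(k)})\ge4\rho^p$ for $j\ne k$. The sets $\{x:\Phi(x-x^{(j)})<4dh^p\}$ cover this cube, and each has volume at most
$$\int_{\RR^d}e^{4d-\Phi(x/h)}\,dx=(C_3h)^d,\qquad C_3=e^4\int_\RR e^{-|t|^p}dt.$$
Hence
\begin{equation}\label{packing}
n\ge(C_3h)^{-d}.
\end{equation}
Since $\Phi(a+b)\le2\Phi(a)+2\Phi(b)$, the sets $\{x:\Phi(x-x^{(j)})<\rho^p\}$ are disjoint. For $\epsilon\in\{-1,1\}^n$ define
$$F_\epsilon(x)=\sum_{j=1}^n\epsilon_j\,\phi\Big(\frac{x-x^{(j)}}\rho\Big).$$
At most two summands contribute to any H\"older quotient, so
\begin{equation}\label{Feps}
|F_\epsilon|\le1,\qquad\|F_\epsilon\|_{W^r_\infty(D)}\le2C_2\rho^{-r}.
\end{equation}

We next construct polynomials that read off the signs. Let $M$ be odd, let $T_M$ be the Chebyshev polynomial of degree $M$, and put $k_M(t)=(T_M(t/2)/t)^4$. This is a nonnegative polynomial of degree less than $4M$. For $|t|\le2$ we have $|T_M(t/2)|=|\sin(M\arcsin(t/2))|$. Thus $k_M(t)\le\min\{M,1/|t|\}^4$ for $|t|\le2$, and $k_M(t)\ge cM^4$ for $|t|\le1/(2M)$. It follows that, for $|y|\le1/2$, the probability density on $I$ proportional to $k_M(\cdot-y)$ has second moment about $y$ at most $CM^{-2}$.

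Let $\psi_j$ be the probability density on $D$ proportional to $\prod_ik_M(x_i-x^{(j)}_i)$. Since $p\le2$,
$$\int_D\Phi(x-x^{(j)})\psi_j(x)\,dx\le CdM^{-p}.$$
By Markov's inequality, $\psi_j$ gives mass at most $C(Mh)^{-p}$ to the set where $\Phi(x-x^{(j)})>\rho^p/2$. Outside this set, $F_\epsilon=\epsilon_j$. Take the least odd $M$ for which this bound on the mass is at most $1/32$. Then $M\le C/h$ and
$$\Big|\int_DF_\epsilon\psi_j\,dx-\epsilon_j\Big|\le\frac1{16}\qquad\text{for all }j\text{ and }\epsilon.$$
By \eqref{packing}, $N=4M$ satisfies $N^d\le A^dn$ for some $A\ge1$ depending only on $r$.

Now choose
$$h=\min\Big\{d^{-1/p},\ \frac{m^{-1/d}}{3C_3C(A)}\Big\}.$$
Then $n>C(A)2^dm$ by \eqref{packing}. If every $F_\epsilon$ were at uniform distance less than $1/16$ from $H_m$, this would contradict Lemma \ref{rank}. So some $F_\epsilon$ is at distance at least $1/16$, and \eqref{Feps} gives
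$$\cE(m,d,r)\ge\frac{\rho^r}{32C_2}\ge c\min\{1,\ d^{r/p}m^{-r/d}\}.$$
The condition $r<2d$ was not used in this part.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cnn}]
Suppose first that $J\ge2d/(s-1)$, and let $m=\lfloor(s-1)J/d\rfloor-1$. Every element of $H_m$ agrees on $D$ with an element of $\mathcal C_{J,s}$. This is the construction of \cite{Zhou}, in the form given in the proof of \cite[Corollary 1]{MaoZhou}. Since $m\ge J/(3d)\ge3^{-d}J$, the claim follows from Theorem \ref{main}. If $J<2d/(s-1)$, then $3^rJ^{-r/d}\ge1$ and the zero function suffices.
\end{proof}

\section{Discussion}\label{discussion}

Theorem \ref{main} shows that depth is of little help for H\"older classes in high dimension. We use the following result of \cite{BHLM}.

\emph{A ReLU architecture with $w\ge2$ parameters and $L$ layers has VC dimension at most $CwL\log w$, where $C$ is an absolute constant.}

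In the construction of $F_\epsilon$, take $h=\min\{d^{-1/p},\,c(wL\log w)^{-1/d}\}$ with $c$ small. By \eqref{packing}, $n$ then exceeds the VC dimension. Since $F_\epsilon(x^{(j)})=\epsilon_j$, some $F_\epsilon$ is at distance at least $1$ from every network with the given architecture. By \eqref{Feps}, the worst-case error of the architecture on the unit ball of $W^r_\infty(D)$ is at least
$$c\min\big\{1,\ d^{\max\{1,\frac r2\}}(wL\log w)^{-\frac rd}\big\}.$$
On the other hand, $w\ge d+2$ parameters suffice for a shallow network with $\lfloor w/(d+2)\rfloor\ge6^{-d}w$ neurons. So if $r<2d$ and $L\log w\le2^d$, a deep architecture improves on one hidden layer with the same number of parameters by at most a factor depending on $r$. Such a comparison is not possible with constants that depend on $d$ in an unknown way.

Some restriction on $r$ is necessary in the upper bound. On the $x_1$-axis, an element of $H_m$ is affine on a subinterval of $[-1,1]$ of length at least $2/(m+1)$. Testing with $F(x)=x_1^2/2$ gives $\cE(m,d,r)\ge\frac14(m+1)^{-2}$ for $r\ge2$. Hence the upper bound in \eqref{mainineq} is false for $r>2d$. For $r\ge2d$, Theorem \ref{main} applied with smoothness slightly below $2d$ gives $\cE(m,d,r)=O(m^{-2+\delta})$ for every $\delta>0$, which still improves the rates of \cite{MaoZhou}. We have not determined the exact order in these exceptional dimensions, nor the best dependence of $c_r$ and $C_r$ on $r$.

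\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

This appendix proves Lemma \ref{ridge}. We cut the ridge functions into short pieces and represent each piece by neurons on a very fine grid. We then repeatedly discard every second grid point, choosing between the even and the odd points so that the errors of different pieces cancel. Repeated halving by partial colorings is the approach of \cite{Matousek,Siegel}. Here one sign governs a whole grid, and all constants are absolute.

We use the partial coloring theorem of Lovett and Meka \cite{LM}.

\emph{Let $v_j\in\RR^n$ be finitely many vectors, let $y^0\in[-1,1]^n$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. For every small $\delta>0$ there is $y\in[-1,1]^n$ such that $|(y-y^0)\cdot v_j|\le c_j\|v_j\|_2$ for all $j$, and $|y_i|\ge1-\delta$ for at least $n/2$ indices $i$.}

By compactness, this also holds with $\delta=0$ and for countably many vectors. Write $\log_+t=\max\{0,\log t\}$.

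\begin{lemma}\label{balance}
Let $n,M\in\NN$, and let $v:D\to\RR^n$ satisfy $\|v(x)\|_2\le1$ and $\|v(x)-v(x')\|_2\le M\|x-x'\|_\infty$. For every $y^0\in[-1,1]^n$ there is $y\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that
$$\sup_{x\in D}|(y-y^0)\cdot v(x)|\le C\sqrt{d+\log_+(M^d/n)}.$$
\end{lemma}

\begin{proof}
For $j\ge0$, divide $D$ into $(2^jM)^d$ equal cubes. To a cube of level $0$ with center $x$, assign the vector $v(x)$. To a cube of level $j\ge1$ with center $x$, assign $v(x)-v(x^*)$, where $x^*$ is the center of its parent. The vectors of level $j$ have norm at most $2^{-j}$. Give them the threshold
$$c_j=4\sqrt{\log_+(M^d/n)+(d+1)j\log2+\log32}.$$
Then $\sum_j(2^jM)^de^{-c_j^2/16}\le\sum_j2^{-j}n/32=n/16$, so the theorem applies. Every $v(x)$ is a convergent sum of one assigned vector from each level. Hence $|(y-y^0)\cdot v(x)|\le\sum_j2^{-j}c_j$, which gives the claim.
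\end{proof}

\begin{proof}[Proof of Lemma \ref{ridge}]
Divide $[-W,W]$ into intervals of length $1/N$. A \emph{piece} $\iota$ consists of an index $\nu$ and one such interval $[t_\iota,t_\iota+1/N]$. There are $n=2WNK\ge N^d$ pieces. For $y\in[0,1]$ and $x\in D$ put
$$\varphi_\iota(y)=N^{-2}u_\nu''(t_\iota+y/N),\qquad a_\iota=\max_{0\le j\le2}\|\varphi_\iota^{(j)}\|_{L_\infty[0,1]},\qquad z_\iota(x)=N(\omega_\nu\cdot x-t_\iota).$$
We use the inequality $\|\varphi\|^2_{L_\infty[0,1]}\le2\int_0^1(|\varphi|^2+|\varphi'|^2)$, and then Parseval's identity on $[-W,W]$, which consists of whole periods. This gives
$$\sum_\iota a_\iota^2\le C\sum_\nu\sum_{j=2}^5N^{1-2j}\int_{-W}^W|u_\nu^{(j)}|^2\le CWN\le Cn/K.$$
So the integers $\mu_\iota=\lambda(1+\lfloor\sqrt Ka_\iota\rfloor)$ satisfy
\begin{equation}\label{mu}
\mu_\iota\ge\lambda,\qquad\frac{a_\iota}{\mu_\iota}\le\frac1{\lambda\sqrt K},\qquad\sum_\iota\mu_\iota^2\le Cn\lambda^2.
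\end{equation}

For $y\in[0,1]$ and $z\in\RR$, let
$$G(z,y)=\sigma(z-y)-(1-y)\sigma(z)-y\,\sigma(z-1).$$
This is the Dirichlet Green function of $d^2/dz^2$ on $[0,1]$, and it vanishes for $z\notin(0,1)$. With $s_\iota(z)=\int_0^1G(z,y)\varphi_\iota(y)\,dy$, we therefore have
\begin{equation}\label{pieces}
\sum_\nu u_\nu(\omega_\nu\cdot x)=f^0(x)+\sum_\iota s_\iota(z_\iota(x)),\qquad x\in D.
\end{equation}
Here $f^0$ is obtained by replacing each $u_\nu$ by its piecewise linear interpolant on the chosen intervals. It is a network with at most $n+1$ neurons. For each $x$, at most $K$ pieces have $z_\iota(x)\in(0,1)$.

For $q\in\NN$ and a translate $\Gamma$ of $q^{-1}\ZZ$, define
$$s_{\iota,\Gamma}(z)=\frac1q\sum_{y\in\Gamma\cap(0,1)}G(z,y)\varphi_\iota(y).$$
This function vanishes outside $(0,1)$ and uses at most $q+2\le3q$ neurons. For a compactly supported function $w$, the error $|q^{-1}\sum_{y\in\Gamma}w(y)-\int w|$ is at most $q^{-1}\operatorname{Var}(w)$, where $\operatorname{Var}$ is the total variation. If $w$ is absolutely continuous, the error is also at most $q^{-2}\operatorname{Var}(w')$, by the estimate for the trapezoidal rule.

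Fix $z\in(0,1)$ and extend the following functions of $y$ by zero outside $(0,1)$. The function $G(z,\cdot)\varphi_\iota$ is Lipschitz, because $G(z,0)=G(z,1)=0$, and its derivative has variation at most $Ca_\iota$. The function $\partial_zG(z,\cdot)\varphi_\iota$ also has variation at most $Ca_\iota$. Thus $s_{\iota,\Gamma}-s_\iota$ is bounded by $Ca_\iota q^{-2}$ and has Lipschitz constant at most $Ca_\iota q^{-1}$. For $q=2^l\mu_\iota$ with $l\ge0$, \eqref{mu} gives
\begin{equation}\label{quad}
\|s_{\iota,\Gamma}-s_\iota\|_{L_\infty(\RR)}\le\frac C{\sqrt K\,(2^l\lambda)^2},\qquad\operatorname{Lip}(s_{\iota,\Gamma}-s_\iota)\le\frac C{\sqrt K\,2^l\lambda}.
\end{equation}

Choose $L\in\NN$ with $4^L\ge\sqrt K$. In \eqref{pieces}, replace each $s_\iota$ by $s_{\iota,\Gamma_\iota}$, where $\Gamma_\iota=(2^L\mu_\iota)^{-1}\ZZ$. By \eqref{quad}, this changes the sum by at most $C\lambda^{-2}$. Declare all pieces active, and carry out the following step for $l=L,L-1,\dots,1$.

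At the start of step $l$, each active piece is represented by $s_{\iota,\Gamma_\iota}$ for a grid $\Gamma_\iota$ of spacing $(2^l\mu_\iota)^{-1}$. Split $\Gamma_\iota$ into two alternating grids $\Gamma_\iota^\pm$ of twice the spacing. Then $s_{\iota,\Gamma_\iota}$ is the average of the two functions $s_{\iota,\Gamma_\iota^\pm}$, so we can write
$$s_{\iota,\Gamma_\iota^\pm}=s_{\iota,\Gamma_\iota}\pm\zeta_\iota.$$
Let $v(x)$ be the vector with entries $\zeta_\iota(z_\iota(x))$, indexed by the active pieces. It has at most $K$ nonzero entries. Put $M_l=2^l\lambda NW$. By \eqref{quad} for $l$ and $l-1$,
$$\|v(x)\|_2\le C(2^l\lambda)^{-2},\qquad\|v(x)-v(x')\|_2\le C(2^l\lambda)^{-2}M_l\|x-x'\|_\infty.$$
These bounds also hold for any subset of the entries.

Start from $y=0$. As long as more than $16^{-l}n$ coordinates satisfy $|y_\iota|<1$, apply Lemma \ref{balance} to these coordinates, with $v$ rescaled. Each round at least halves their number, so there are at most $4l$ rounds. The number $n'$ of coordinates in any round exceeds $16^{-l}N^d$. Hence $d+\log_+(M_l^d/n')\le Cdl\log(2W\lambda)$, and the final vector $y$ satisfies
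\begin{equation}\label{step}
\sup_{x\in D}|y\cdot v(x)|\le Cl^{3/2}4^{-l}\lambda^{-2}\sqrt{d\log(2W\lambda)}.
\end{equation}

Replace the function of each active piece by $s_{\iota,\Gamma_\iota}+y_\iota\zeta_\iota$. This changes the total by $y\cdot v(x)$. If $y_\iota=\pm1$, the new function is $s_{\iota,\Gamma_\iota^\pm}$, and the piece stays active with the coarser grid. The other pieces become inactive and are not changed again. There are at most $16^{-l}n$ of them, and each uses at most $3\cdot2^l\mu_\iota$ neurons, because its knots lie in $(\Gamma_\iota\cap(0,1))\cup\{0,1\}$. By the Cauchy--Schwarz inequality and \eqref{mu}, together they use at most
$$3\cdot2^l(16^{-l}n)^{1/2}\Big(\sum_\iota\mu_\iota^2\Big)^{1/2}\le C2^{-l}n\lambda$$
neurons.

After step $1$, the pieces that are still active use at most $3\sum_\iota\mu_\iota\le Cn\lambda$ neurons. Together with $f^0$ and the inactive pieces, they form a network with at most $Cn\lambda\le CWKN\lambda$ neurons. Its error is at most $C\lambda^{-2}$ plus the sum of \eqref{step} over $l$. Since $\sum_ll^{3/2}4^{-l}<\infty$, the lemma follows.
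\end{proof}

\end{document}
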